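# Nash Bargaining Without Utilities: Optimal Guarantees from Direction Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator who sees only each agent's most preferred direction cannot find the Nash bargaining solution, as Gupta et al. (2025) showed. We determine exactly how much of Nash's guarantee survives this loss of information, and we obtain all of it with polynomially many queries. For $N$ agents, the Nash solution $x$ is characterized by the inequality $\sum_i u^i(y)/u^i(x)\le N$ for every alternative $y$. We give a deterministic mediator that uses only direction oracles and secures this inequality, up to a factor $1+\varepsilon$, with the sum restricted to the agents who gain from $y$. The utilities may be arbitrary nonnegative concave functions on a convex body. Up to the same factor, the outcome is weakly Pareto optimal, lies in the core, and approximates the maximum Nash welfare within $\max_k (N/k)^{k/N}\le e^{1/e}<1.445$. We prove that this guarantee is worst-case optimal under every continuous, symmetric and monotone measure of the agents' utility ratios, even among randomized mediators that know all preferences. Finally, the optimal Nash welfare factor alone can be reached in $O(n\log(1/\varepsilon))$ rounds in dimension $n$.

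## 1 Introduction

We study a mediator who must choose a state for $N$ agents from a convex set in $\mathbb R^n$. The only question it may ask an agent is in which direction that agent would most like a given state to move. Gupta, Murthy, Karabag, Topcu and Fridovich-Keil [1] introduced this model for settings where utility values are private, hard to elicit, or reported on incomparable scales.

They proved that direction oracles cannot identify the Nash [3] or Kalai–Smorodinsky [4] solution. In their place they proposed the Direction-based Bargaining Solution (DiBS), for which they state asymptotic convergence to Pareto stationary points under strong convexity and smoothness. They left open both non-asymptotic bounds and the removal of strong convexity.

Pareto stationarity does not say how well any agent is treated. The agents still have utilities, even if the mediator cannot see them, and an outcome should be fair in terms of those utilities. This leads to three questions.

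1. *Can a mediator with only direction oracles efficiently find an outcome that is fair for the hidden utilities?*

   **Contribution 1.** We give a mediator, LEDGER, that makes $\mathrm{poly}(n,1/\varepsilon)$ queries per agent. Its outcome satisfies a one-sided form of the inequality that characterizes the Nash solution (Theorem 1). Pareto optimality, core fairness and a constant-factor approximation of Nash welfare follow. The query bound involves no smoothness, strong convexity or condition number.

2. *Could more queries, randomization or richer ordinal information give a better guarantee?*

   **Contribution 2.** They cannot. Every pattern of utility ratios that our inequality permits can be forced on every ordinal mediator (Theorem 2). In particular, the best possible Nash welfare factor is exactly
   $$\rho_N=\max_{k\in\{1,\dots,N\}}(N/k)^{k/N}.$$
   It equals $\sqrt2$ for two agents and tends to $e^{1/e}$.

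3. *How many rounds are needed if only Nash welfare matters?*

   **Contribution 3.** A simpler mediator attains the factor $(1+\varepsilon)\rho_N$ in $\lceil 3n\ln(2/\varepsilon)\rceil$ rounds. Deterministic mediators need $n$ rounds for any factor below $2$ (Theorem 3).

## 2 On Nash bargaining, ordinal solutions and related work

**Notation.** Write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$, and let $[x,y]$ be the segment from $x$ to $y$. Superscripts index agents and are dropped when one agent is fixed. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$.

**Bargaining game with hidden utilities.** Agent $i$ has a cost $\ell^i$ and a disagreement penalty $d^i$. Its utility is its gain over disagreement, $u^i=d^i-\ell^i$.

**Assumption 1.** The state space $\mathcal S\subset\mathbb R^n$ is compact and convex, has nonempty interior, and is known to the mediator.

**Assumption 2.** Each $u^i$ is continuous, concave, nonnegative and not identically zero on $\mathcal S$.

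Each $u^i$ is therefore positive in the interior of $\mathcal S$. Nonnegativity says that $\mathcal S$ consists of individually rational states. It cannot be dropped, because directions carry no information about $d^i$. For example, if $u^1(x)=x-\alpha$ and $u^2(x)=\beta-x$ on $[0,1]$, no query helps to locate the acceptable interval $[\alpha,\beta]$.

**Definition 1 (Direction oracle).** A direction oracle for agent $i$ assigns to each interior state $x$ a vector $g^i(x)$ such that $\lambda g^i(x)$ is a supergradient of $u^i$ at $x$ for some unknown $\lambda\ge0$.

The normalized gradient oracle of [1] is a special case.

The *Nash welfare* of $x$ is $\mathrm{NW}(x)=(\prod_i u^i(x))^{1/N}$, and the Nash bargaining solution maximizes it. It is well known that this is equivalent to proportional fairness [5]:
$$\sum_{i\in[N]}\frac{u^i(y)}{u^i(x)}\le N\qquad\text{for all }y\in\mathcal S. \tag{NBS}$$
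Our target keeps this inequality but counts only the agents who gain from $y$. Let
$$\mathcal R_N=\Big\{r\in\mathbb R^N_{\ge0}:\ \sum_{i:\,r_i>1}r_i\le N\Big\}.$$

**Definition 2 (Nash fairness).** A state $x$ at which all utilities are positive is *$\varepsilon$-Nash fair* if, for every $y\in\mathcal S$, the ratio vector $r_i=u^i(y)/u^i(x)$ lies in $(1+\varepsilon)\mathcal R_N$. Equivalently,
$$\sum_{i:\,r_i>1+\varepsilon}r_i\le(1+\varepsilon)N .$$

### 2.1 Limitations of existing ordinal solutions

**Ordinal bargaining.** In utility space, Shapley [6] showed that two-agent bargaining has no nontrivial ordinal solution. Ordinal solutions exist for three or more agents [7]. In a state space, one can apply Nash's solution to the least concave representations of Debreu [8] and Kannai [9]. Every other concave representation is a concave transform of these, so the resulting state is Nash fair. We therefore do not claim existence as new. However, a least concave representation depends on the entire preference relation, and we know of no way to obtain it from polynomially many queries.

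**Market equilibria.** The closest earlier results concern markets. Garg, Tao and Végh [10] proved that every Fisher market equilibrium with concave utilities approximates Nash welfare within $e^{1/e}$, and that this is tight for equilibria. Tao and Zheng [11] proved the same for Lindahl equilibria. The constant $e^{1/e}$ is thus due to [10]. These equilibria are ordinal, but computing a Fisher equilibrium is PPAD-hard even for explicitly given separable piecewise-linear concave utilities [12]. We reach the same welfare without computing an equilibrium, on an arbitrary convex body and from directions alone.

**Distortion in voting.** Ebadian, Kahng, Peters and Shah [13] study guarantees that hold for all utilities consistent with rankings of $m$ alternatives. They show that $\Theta(\log m)$ is the optimal factor for Nash welfare, proportional fairness and the core. We adopt their worst-case viewpoint in a different information model.

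**Mediation from local reports.** Earlier procedures add normalized gradients [14], follow jointly improving directions [15], or let voters move the state locally [16]. DiBS has also been applied to multi-task learning [2]. To our knowledge, none of these has a Nash welfare guarantee for general concave utilities.

### 2.2 Distance-weighted bargaining can lose almost all Nash welfare

DiBS weights each agent's unit direction by the distance to that agent's ideal state. This can be very unfair even for two strongly convex quadratic costs.

**Example 1.** For small $\eta>0$, let
$$\ell^1(x)=x_1^2+\eta^2(x_2-2)^2,\qquad \ell^2(x)=(x_1-1)^2+\eta x_2^2,\qquad d^1=d^2=1+5\eta .$$
Take $\mathcal S$ to be a rectangle slightly larger than $[0,1]\times[0,2]$ on which both utilities are positive. At a fixed point of DiBS the two gradients point in opposite directions, so $x\in[0,1]\times[0,2]$ and $x_1x_2=\eta(1-x_1)(2-x_2)$. The distances to the ideal states $(0,2)$ and $(1,0)$ are also equal, so $x_2=(3+2x_1)/4\ge3/4$. Hence $x_1\le2\eta$, which gives $u^2(x)\le9\eta$ and $\mathrm{NW}(x)=O(\sqrt\eta)$. Yet both agents receive at least $3/4$ at $(1/2,1)$.

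## 3 Bargaining with a concession ledger

**Prices.** We first rescale each direction. For an interior state $x$, define agent $i$'s *price*
$$p^i(x)=\frac{g^i(x)}{\max_{y\in\mathcal S}\,g^i(x)\cdot(x-y)},$$
with $p^i(x)=0$ if $g^i(x)=0$. The slope of $\ln u^i$ at $x$ is $\theta p^i(x)$ for some unknown $\theta\in[0,1]$, since a steeper slope would force $u^i$ to be negative somewhere (Lemma 1).

Balancing these prices is a fixed-point problem of market type, and it offers no evident measure of progress. We create one by giving the mediator a memory. When a move may hurt an agent, its concession is booked as a debt at its current price. When a later move helps that agent, the mediator cancels the debt that was booked *for the same utility levels*. The cancelled amount bounds the true gain from above, so it may justify a lower price. Total debt then serves as a potential function. The main difficulty is to recognize the same utility level at a different state using only directions.

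**Parameters.** Fix $\varepsilon\in(0,1]$ and set
$$\delta=\frac{\varepsilon}{12},\quad \Lambda=\frac{n+1}{\delta},\quad s=\frac{\delta}{\Lambda},\quad J=\Big\lceil\frac{\ln(n+1)}{s\delta}\Big\rceil,\quad \zeta=\frac{s\delta}{J+1},\quad h=\frac{\zeta}{12\Lambda}.$$
Let $c$ be the centroid of $\mathcal S$. All queries lie in $\mathcal S'=(1-\delta)\mathcal S+\delta c$. Each agent has an *anchor* $a^i\in\mathcal S'$ with $u^i(a^i)\ge e^{-\delta}\max_{\mathcal S'}u^i$, computed beforehand (Lemma 3).

**Tracing an indifference curve.** Fix an agent with anchor $a$, a current state $x$ and a trial state $x'$. Parametrize their triangle by
$$A(\xi)=a+\xi_1(x'-a)+\xi_2(x-a),\qquad \xi\in D=\{\xi\in\mathbb R^2_{\ge0}:\xi_1+\xi_2\le1\}.$$
Points of triangles and segments are identified by their parameters, so degenerate triangles need no special treatment. One query gives the price $p=p(A(\xi))$, and hence the planar vector
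$$G(\xi)=\big(p\cdot(x'-a),\ p\cdot(x-a)\big).$$

For $z=A(\xi^{(0)})$ on the side $[a,x']$, define $\pi(z)$ by repeating the following for $k=0,1,\dots$

- **(T1)** If $G(\xi^{(k)})\cdot\xi^{(k)}\ge0$, or if $k\ge1$ and $G(\xi^{(k)})\cdot(\xi^{(k)}-\xi^{(k-1)})>0$, return $a$.
- **(T2)** Otherwise move a distance $h$ orthogonally to $G(\xi^{(k)})$, counterclockwise about the origin, to reach $\xi^{(k+1)}$. If this step would leave $D$, return its last point in $D$.

The point $\pi(z)$ lies on the broken line $x'\to x\to a$ and has almost the same utility as $z$. Approximating indifference curves by such polygons goes back to Samuelson [17].

**Ledgers.** An agent's *ledger* at $x$ is a function $F$ on $[a,x]$, and its *debt* is $F(x)$. The initial ledger, at $x=c$, is
$$F\big(a+t(c-a)\big)=\ln\frac{n+1}{n+1-nt},\qquad t\in[0,1]. \tag{1}$$
For a trial state $x'$, put $\gamma=p(x')\cdot(x'-x)$. Extend $F$ to the broken line by
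$$F\big(x+t(x'-x)\big)=F(x)+t(-\gamma)^+,\qquad t\in[0,1]. \tag{2}$$
The ledger at $x'$ and the resulting decrease in debt are
$$F'(z)=\min\{F(\pi(z)),\,F(\pi(x'))\}\ \text{ for }z\in[a,x'],\qquad \Delta=F(x)-F'(x'). \tag{3}$$
Ledgers are evaluated on demand, by applying (3) backward through the history of accepted states.

**Cutting planes.** For a convex body $K$, let $\mathrm{CUT}(K,\eta)$ denote the center-of-gravity method. It starts from $P_1=K$. At step $k$ it proposes the centroid $z_k$ of $P_k$, receives a vector $v_k$, and sets $P_{k+1}=\{y\in P_k:v_k\cdot(y-z_k)\ge0\}$. It ends after $\lceil3n\ln(1/\eta)\rceil$ steps, or as soon as $v_k=0$.

**The mediator LEDGER.** Start at $x=c$ with the ledgers (1).

1. Begin a phase by running $\mathrm{CUT}(x+s(\mathcal S'-x),\,s/2)$.
2. For each proposal $x'$, compute every agent's $\gamma^i$ and $\Delta^i$.
   - If $\sum_i\Delta^i>Ns\delta$, accept $x'$ and its ledgers, and begin a new phase.
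   - Otherwise give CUT the vector $\sum_i w^ip^i(x')$, where
   $$w^i=\begin{cases}1,&\gamma^i\le0,\\ \min\{1,(\Delta^i+s\delta)/\gamma^i\},&\gamma^i>0.\end{cases}$$
3. If a phase ends without an acceptance, output $x$.

### 3.1 Theoretical properties of LEDGER

All proofs are in Appendix A.

**Theorem 1 (Nash fairness from direction oracles).** *Under Assumptions 1–2, LEDGER stops after $\tilde O(n/\varepsilon^3)$ phases and $\tilde O(n^6/\varepsilon^{13})$ direction queries per agent. Its output is $\varepsilon$-Nash fair.*

The output depends only on the oracles and does not depend on the order of the agents. It is therefore symmetric, and invariant to the monotone nonaffine transformations considered in [1]. The guarantee holds at once for every utility profile that satisfies Assumption 2 and is consistent with the oracles.

**Corollary 1 (Bargaining guarantees).** *Every $\varepsilon$-Nash fair state $x$ has the following properties.*

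1. *Pareto optimality: no state gives every agent more than $(1+\varepsilon)u^i(x)$.*
2. *Nash welfare: $\max_y\mathrm{NW}(y)\le(1+\varepsilon)\rho_N\,\mathrm{NW}(x)$.*
3. *Core: there is no nonempty coalition $\mathcal C$ and state $y$ with $\frac{|\mathcal C|}{N}u^i(y)>(1+\varepsilon)u^i(x)$ for all $i\in\mathcal C$. In particular, $u^i(x)\ge\max_{\mathcal S}u^i/((1+\varepsilon)N)$ for each agent.*
4. *Proportional fairness: $\frac1N\sum_iu^i(y)/u^i(x)\le(1+\varepsilon)(2-\frac1N)$ for all $y$.*

The core in item 3 is the version that scales utilities by coalition size, as in [18].

Call a mediator *ordinal* if the distribution of its output depends only on the agents' rankings of states. The next result applies to all such mediators, including those with unlimited access to normalized gradients or comparisons.

**Theorem 2 (No ordinal mediator can guarantee more).** *Let $\mathcal S=\{x\in\mathbb R^N_{\ge0}:\sum_ix_i\le1\}$, and let agent $i$ rank states by $x_i$. Fix any random state $X\in\mathcal S$, any $r\in\mathcal R_N$ and any $\eta\in(0,1)$. There are smooth concave utilities that represent these rankings and vanish at $0$, a state $y$, and a permutation $\sigma$, such that*
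$$u^i(y)>0\quad\text{and}\quad u^i(y)\ge(1-\eta)\,r_{\sigma(i)}\,\mathbb E[u^i(X)]\qquad\text{for all }i\in[N].$$

Let $\Phi$ be any continuous, symmetric, nondecreasing function of the ratio vector. Theorems 1 and 2 show that the best worst-case value of $\Phi$ for ordinal mediators is exactly $\sup_{\mathcal R_N}\Phi$. As $\varepsilon\to0$, LEDGER approaches this value for every such $\Phi$ simultaneously.

In particular, $\rho_N$ cannot be improved: take $k$ coordinates of $r$ equal to $N/k$ and the rest equal to $1$. Taking $k=1$ shows the same for $2-1/N$.

The Kalai–Smorodinsky objective $\min_i u^i(x)/\max_{\mathcal S}u^i$ behaves very differently. Its optimal ordinal approximation factor is $N$. The upper bound is item 3 of Corollary 1, and the lower bound is in Appendix A.4.

**Remark 1 (Computation).** Our theorems count queries. If $\mathcal S$ is a polytope given by inequalities, centroids can be avoided. The proofs use only the inclusion $c-\mathcal S\subseteq\kappa(\mathcal S-c)$, with $\kappa=n$, and the decrease of volume in CUT. An approximate Löwner–John center gives a polynomial $\kappa$, and the ellipsoid method gives the volume decrease [19]. With $\kappa$ in place of $n$ in $\Lambda$, $J$ and (1), LEDGER then needs polynomially many real-number operations and linear programs.

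### 3.2 Reaching the optimal Nash welfare in few rounds

If only Nash welfare matters, the ledger is unnecessary. In one *round*, all agents are queried at one state.

The mediator AVERAGE runs $\mathrm{CUT}(\mathcal S,\varepsilon/2)$ with $v_k=\sum_ip^i(z_k)$. It chooses a probability vector $\mu$ minimizing $\max_{y\in\mathcal S}\sum_k\mu_kv_k\cdot(y-z_k)$, and outputs $\bar x=\sum_k\mu_kz_k$. Such weights are the accuracy certificates of Nemirovski, Onn and Rothblum [20], and also appear as solutions of expected variational inequalities [21].

**Theorem 3 (Round complexity).** *Let $N\ge2$ and $\varepsilon\in(0,1]$. Under Assumptions 1–2:*

1. *AVERAGE uses at most $\lceil3n\ln(2/\varepsilon)\rceil$ rounds, and $\max_y\mathrm{NW}(y)\le(1+\varepsilon)\rho_N\,\mathrm{NW}(\bar x)$.*
2. *No deterministic mediator with fewer than $n$ rounds guarantees a factor below $2$.*

Unlike Theorem 1, this result does not assert Pareto optimality.

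## 4 Conclusion

Direction oracles do not identify the Nash solution, but they suffice to find a state that satisfies its defining inequality for the agents who would gain from a change. No ordinal mediator has a better worst-case guarantee. The non-asymptotic bounds without strong convexity that Gupta et al. [1] sought for DiBS are thus attainable by a different mediator, together with optimal fairness.

The exponents in Theorem 1 are large, and we do not claim independence of irrelevant alternatives. It remains to determine (i) whether full Nash fairness is possible with polylogarithmic dependence on $1/\varepsilon$, (ii) how the guarantees degrade under noisy directions, and (iii) the query cost when the individually rational states must be learned from accept-or-reject answers.

## References

[1] K. Gupta, S. Murthy, M. O. Karabag, U. Topcu, D. Fridovich-Keil. Cooperative bargaining games without utilities: mediated solutions from direction oracles. NeurIPS, 2025. arXiv:2505.14817.

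[2] S. Murthy, K. Gupta, M. Karabag, D. Fridovich-Keil, U. Topcu. Monotonic transformation invariant multi-task learning. arXiv:2509.23948.

[3] J. Nash. The bargaining problem. *Econometrica* 18, 1950.

[4] E. Kalai, M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica* 43, 1975.

[5] F. Kelly, A. Maulloo, D. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Oper. Res. Soc.* 49, 1998.

[6] L. Shapley. Utility comparison and the theory of games. In *La Décision*, CNRS, 1969.

[7] Z. Safra, D. Samet. An ordinal solution to bargaining problems with many players. *Games Econ. Behav.* 46, 2004.

[8] G. Debreu. Least concave utility functions. *J. Math. Econ.* 3, 1976.

[9] Y. Kannai. Concavifiability and constructions of concave utility functions. *J. Math. Econ.* 4, 1977.

[10] J. Garg, Y. Tao, L. Végh. Approximating competitive equilibrium by Nash welfare. SODA, 2025. arXiv:2402.09994.

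[11] Y. Tao, W. Zheng. Fisher meets Lindahl: a unified duality framework for market equilibrium. arXiv:2511.04572.

[12] X. Chen, S.-H. Teng. Spending is not easier than trading: on the computational equivalence of Fisher and Arrow–Debreu equilibria. ISAAC, 2009.

[13] S. Ebadian, A. Kahng, D. Peters, N. Shah. Optimized distortion and proportional fairness in voting. *ACM Trans. Econ. Comput.*, 2024. arXiv:2205.15760.

[14] D. Benjamin, O. Heffetz, M. Kimball, N. Szembrot. Aggregating local preferences to guide marginal policy adjustments. *Amer. Econ. Rev.* 103, 2013.

[15] H. Ehtamo, E. Kettunen, R. Hämäläinen. Searching for joint gains in multi-party negotiations. *Eur. J. Oper. Res.* 130, 2001.

[16] N. Garg, V. Kamble, A. Goel, D. Marn, K. Munagala. Iterative local voting for collective decision-making in continuous spaces. *J. Artif. Intell. Res.* 64, 2019.

[17] P. Samuelson. Consumption theory in terms of revealed preference. *Economica* 15, 1948.

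[18] B. Fain, K. Munagala, N. Shah. Fair allocation of indivisible public goods. EC, 2018.

[19] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.

[21] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. ICML, 2025.

[22] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

[23] T. Bonnesen, W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

[24] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix A Proofs

### A.1 Preliminary lemmas

We use two classical facts about a convex body $K\subset\mathbb R^n$ with centroid $z$. Each side of a hyperplane through $z$ contains at most a fraction $1-1/e$ of the volume of $K$ [22]. Also, $z-K\subseteq n(K-z)$ [23].

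**Lemma 1 (Prices).** *Let $u$ satisfy Assumption 2, let $f=\ln u$, and let $x$ be an interior state.*

*(a) For all $y\in\mathcal S$, $\;p(x)\cdot(y-x)\ge-1$.*

*(b) There is $\theta(x)\in[0,1]$ such that, for all $y\in\mathcal S$,*
$$u(y)\le u(x)\big(1+\theta(x)\,p(x)\cdot(y-x)\big),\qquad\text{and hence}\qquad f(y)\le f(x)+\theta(x)\,p(x)\cdot(y-x).$$

*(c) If $x\in\mathcal S'$ and $v\in\mathcal S-\mathcal S$, then $|p(x)\cdot v|\le\Lambda$. Hence $|f(x)-f(x')|\le t\Lambda$ whenever $x,x'\in\mathcal S'$ and $x-x'\in t(\mathcal S-\mathcal S)$ with $t\ge0$.*

*Proof.* Part (a) is immediate from the definition of $p$.

For (b), let $\lambda g$ be a supergradient at $x$. If $g=0$, take $\theta=0$. Otherwise put $m=\max_{y\in\mathcal S}g\cdot(x-y)>0$. The supergradient inequality at the maximizing $y$ gives $0\le u(x)-\lambda m$. So $\theta=\lambda m/u(x)$ lies in $[0,1]$, and $\lambda g=u(x)\theta p(x)$.

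For (c), the centroid inclusion gives $\mathcal S-\mathcal S\subseteq(n+1)(\mathcal S-c)$. Thus $x\pm v/\Lambda\in\mathcal S'+\delta(\mathcal S-c)=\mathcal S$, and (a) gives the first claim. The second follows from (b), applied at both $x$ and $x'$. ∎

The next lemma is a standard certificate argument, cf. [20]. It needs no relation between the vectors $v_k$.

**Lemma 2 (Certificates).** *Let $\eta\in(0,1/2]$ and $B>0$. Suppose the vectors given to $\mathrm{CUT}(K,\eta)$ satisfy $v_k\cdot(y-z_k)\ge-B$ for all $y\in K$. When CUT ends, there is a probability vector $\mu$ with*
$$\sum_k\mu_k\,v_k\cdot(y-z_k)\le2B\eta\qquad\text{for all }y\in K.$$

*Proof.* If some $v_k=0$, put all weight on it. Otherwise the final body has volume less than $\eta^n\,\mathrm{vol}\,K$, because $(1-1/e)^3<1/e$.

Suppose some $y\in K$ had $v_k\cdot(y-z_k)>2B\eta$ for all $k$. Every point $z$ of $(1-\eta)y+\eta K$ would then satisfy $v_k\cdot(z-z_k)>2B\eta(1-\eta)-B\eta\ge0$. This set would survive all cuts, although its volume is $\eta^n\,\mathrm{vol}\,K$. Therefore $\max_{y\in K}\min_kv_k\cdot(y-z_k)\le2B\eta$, and the minimax theorem gives $\mu$. ∎

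**Lemma 3 (Anchors).** *A point $a\in\mathcal S'$ with $f(a)\ge\max_{\mathcal S'}f-\delta$ can be found with $\tilde O(n)$ direction queries.*

*Proof.* Run $\mathrm{CUT}(\mathcal S',\delta/4)$ with $v_k=p(z_k)$, obtaining $T=\tilde O(n)$ points. Let $y^*$ maximize $f$ on $\mathcal S'$. By Lemma 2 with $B=1$, some $z_k$ has $p(z_k)\cdot(y^*-z_k)\le\delta/2$. Lemma 1(b) gives $f(z_k)\ge f(y^*)-\delta/2$.

We do not know which point this is, so we merge the points one at a time. To merge two points, bisect the segment between them. At the midpoint $m$, discard a half on which $p(m)\cdot(y-m)\le0$, keeping $m$ itself. By Lemma 1(b), a maximizer of $f$ on the segment always remains. After $\lceil\log_2(2T\Lambda/\delta)\rceil$ bisections, every remaining point has a value within $\delta/(2T)$ of that maximum, by Lemma 1(c). Keep the midpoint. All merges together lose at most $\delta/2$. ∎

### A.2 Proof of Theorem 1

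**Proof sketch.** We show that tracing nearly preserves utility, and deduce that differences in a ledger bound differences in log utility. Hence each weight $w^i$ is at least the unknown factor $\theta^i$. Total debt bounds the number of phases. In the last phase, the certificate of Lemma 2 gives Nash fairness.

**1. Truncating the utilities.** For the analysis, put $\tilde u^i=\min\{u^i,u^i(a^i)\}$. This function satisfies Assumption 2 and is maximized at $a^i$. The same oracle is valid for it: take $\lambda=0$ where $u^i(x)\ge u^i(a^i)$, and the original $\lambda$ elsewhere. From now on, $f^i=\ln\tilde u^i$, and $\theta^i$ refers to $\tilde u^i$. By concavity, $f^i$ is nonincreasing along every ray from $a^i$.

Steps 2–4 concern one agent.

**2. Tracing nearly preserves utility.** Order the broken line $x'\to x\to a$ starting from $x'$.

**Lemma 4.** *Let $x,x'\in\mathcal S'$ and $z\in[a,x']$. Tracing uses at most $4/h+1$ queries and returns a point $\pi(z)$ on the broken line, with the following properties.*

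*(a) $f(z)-\zeta\le f(\pi(z))\le f(z)$.*

*(b) $f(y)\le f(z)$ for every $y$ on the broken line up to and including $\pi(z)$.*

*(c) If $\gamma>0$, then $\pi(x')\in[x,a]$.*

*Proof.* Put $\varphi=f\circ A$ and $G_k=G(\xi^{(k)})$. By Lemma 1, $\|G(\xi)\|\le2\Lambda$ and
$$\varphi(\xi')\le\varphi(\xi)+\theta\,G(\xi)\cdot(\xi'-\xi)\qquad\text{for all }\xi,\xi'\in D, \tag{4}$$
where $\theta=\theta(A(\xi))$. Step $k$ is orthogonal to $G_k$, so $\varphi\le\varphi(\xi^{(k)})$ along it. Thus $\varphi\le f(z)$ on the whole walk.

*Shape of the walk.* Suppose (T1) does not fire at $\xi^{(k)}$. Then the unit vector $-G_k/\|G_k\|=(\cos\alpha_k,\sin\alpha_k)$ has positive inner product with $\xi^{(k)}$. Choose $\alpha_k$ with $|\alpha_k-\omega_k|<\pi/2$, where $\omega_k\in[0,\pi/2]$ is the polar angle of $\xi^{(k)}$. The step has direction $m_k=(-\sin\alpha_k,\cos\alpha_k)$. It avoids the origin, and the polar angle strictly increases along it. So the walk cannot leave $D$ through the side $\xi_2=0$, and it can stop only on the broken line.

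If (T1) also does not fire at $\xi^{(k+1)}$, then $G_{k+1}\cdot m_k\le0$, that is, $\sin(\alpha_{k+1}-\alpha_k)\ge0$. Since $\omega_{k+1}>\omega_k$, the difference $\alpha_{k+1}-\alpha_k$ lies in $(-\pi,3\pi/2)$. Hence it lies in $[0,\pi]$. The angles $\alpha_k$ therefore form a nondecreasing sequence in $(-\pi/2,\pi)$.

It follows that each coordinate of the walk first rises and then falls, within $[0,1]$. The walk has length at most $4$, which gives the query bound.

*The walk ends by (T1).* If $G_k\cdot\xi^{(k)}\ge0$, then (4) gives $\varphi(0)\le\varphi(\xi^{(k)})$. If instead $G_k\cdot(\xi^{(k)}-\xi^{(k-1)})>0$, then (4) and $\varphi(\xi^{(k)})\le\varphi(\xi^{(k-1)})$ force $\theta=0$ at $\xi^{(k)}$. In both cases $\xi^{(k)}$ maximizes $\varphi$. Hence $f(z)=f(a)$, and (a)–(c) hold with $\pi(z)=a$.

*The walk ends by (T2).* By (4) at $\xi^{(k+1)}$, each full step loses
$$\varphi(\xi^{(k)})-\varphi(\xi^{(k+1)})\le2\Lambda h\sin(\alpha_{k+1}-\alpha_k)\le2\Lambda h(\alpha_{k+1}-\alpha_k).$$
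These losses sum to at most $3\pi\Lambda h$. The final partial step loses at most $2\Lambda h$, by (4) at its endpoint. The total is below $12\Lambda h=\zeta$, which proves (a).

For (b), the walk takes every polar angle from $0$ to that of its endpoint. So if $y$ precedes or equals $\pi(z)$, the segment $[a,y]$ meets the walk. Since $f$ is nonincreasing along this segment, $f(y)\le f(z)$.

For (c), start at $\xi^{(0)}=(1,0)$. Then $\gamma=G_0\cdot(1,-1)>0$ means that $\alpha_0>\pi/4$. All $\alpha_k$ thus lie in $(\pi/4,\pi)$, so $\xi_1+\xi_2$ strictly decreases along the walk. The walk must end on the side $\xi_1=0$, which is $[x,a]$. ∎

**3. Ledgers bound utility differences.** Call a ledger $F$ at $x$ *$E$-valid* if, for all $z,z'\in[a,x]$,
$$0\le F(z)\le F(x)\qquad\text{and}\qquad f(z)-f(z')\le\big(F(z')-F(z)\big)^++E. \tag{5}$$

**Lemma 5.** *The initial ledger is $0$-valid. If $F$ is $E$-valid, then $F'$ is $(E+\zeta)$-valid.*

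*Proof.* The point $z_t=a+t(c-a)$ lies in $\mathcal S$ for $0\le t\le(n+1)/n$. Since $\tilde u$ is concave and nonnegative, $\tilde u(z_t)/(n+1-nt)$ is nondecreasing in $t$. So $f(z_t)-f(z_{t'})\le F(z_{t'})-F(z_t)$ for $t\le t'\le1$. For $t>t'$, the left side is nonpositive. As (1) is nonnegative and increasing, it is $0$-valid.

Now let $F$ be $E$-valid and extend it by (2). We first show that
$$f(y)-f(y')\le\big(F(y')-F(y)\big)^++E\qquad\text{whenever $y'$ precedes $y$ on the broken line.} \tag{6}$$
There are three cases.

- If both points lie on $[x,a]$, this is (5).
- Suppose both lie on $[x',x]$. By Lemma 1(b), the concave function $t\mapsto f(x'+t(x-x'))$ has initial slope at most $-\theta(x')\gamma\le(-\gamma)^+$. All its slopes are therefore at most $(-\gamma)^+$, so $f(y)-f(y')\le F(y')-F(y)$.
- If $y'\in[x',x]$ and $y\in[x,a]$, add the inequalities $f(x)-f(y')\le F(y')-F(x)$ and $f(y)-f(x)\le F(x)-F(y)+E$. The second uses $F(y)\le F(x)$.

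Next put $H=F\circ\pi$. We claim that, for all $z,z'\in[a,x']$,
$$f(z)-f(z')\le\big(H(z')-H(z)\big)^++E+\zeta. \tag{7}$$
If $\pi(z)$ precedes or equals $\pi(z')$, then Lemma 4(a) and (b) give $f(z)\le f(\pi(z))+\zeta\le f(z')+\zeta$. Otherwise, Lemma 4(a) gives $f(z)-f(z')\le f(\pi(z))-f(\pi(z'))+\zeta$, and (6) applies.

Finally, $F'=\min\{H,H(x')\}$ satisfies $0\le F'\le F'(x')$. If $H(z')\le H(x')$, then $F'(z')-F'(z)\ge H(z')-H(z)$, and (7) gives the required inequality. If $H(z')>H(x')$, then $F'(z')-F'(z)=(H(x')-H(z))^+$. In that case use $f(z')\ge f(x')$ and apply (7) to the pair $z,x'$. ∎

**4. The weights are large enough, and the ledger pays for them.** Suppose $F$ is $E$-valid with $E+\zeta\le s\delta$. We claim that
$$\theta(x')\le w\le1\qquad\text{and}\qquad w\gamma\le\Delta+s\delta. \tag{8}$$

If $\gamma\le0$, then $w=1$. Every value of $F$ on the broken line is at most $F(x)-\gamma$, so $\Delta\ge\gamma$ and (8) holds.

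If $\gamma>0$, then $\pi(x')\in[x,a]$ by Lemma 4(c), and so $\Delta=F(x)-F(\pi(x'))\ge0$. Lemma 1(b), Lemma 4(a) and (5) give, in turn,
$$\theta(x')\gamma\le f(x')-f(x)\le f(\pi(x'))-f(x)+\zeta\le\Delta+E+\zeta\le\Delta+s\delta .$$
Now (8) follows from the definition of $w$.

By (8) and Lemma 1, the vector $q=w\,p(x')$ satisfies, for every $y\in\mathcal S$,
$$1+q\cdot(y-x')\ge0\qquad\text{and}\qquad \tilde u(y)\le\tilde u(x')\max\{1,\ 1+q\cdot(y-x')\}. \tag{9}$$

**5. LEDGER stops after polynomially many queries.** Total debt starts at $N\ln(n+1)$, stays nonnegative, and falls by more than $Ns\delta$ at each acceptance. So there are at most $J$ acceptances and $J+1=\tilde O(n/\varepsilon^3)$ phases. By Lemma 5, every current ledger is $J\zeta$-valid. Since $(J+1)\zeta=s\delta$, Step 4 applies to every proposal.

Each phase has $\tilde O(n)$ proposals. The mediator stores the states, debts and values $\gamma^i$ of all accepted moves. Evaluating $F'(x')$ then takes at most one tracing in each of at most $J+1$ triangles. Since $1/h=\tilde O(n^3/\varepsilon^7)$, the number of queries per agent, including those for the anchor, is
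$$\tilde O(J^2n/h)=\tilde O(n^6/\varepsilon^{13}).$$

**6. The output is Nash fair.** Let $x$ be the output and let $z_k$ be the proposals of the last phase. Put $q_k^i=w_k^ip^i(z_k)$ and $K=x+s(\mathcal S'-x)\subseteq\mathcal S'$. By Lemma 1(c) and $s\Lambda=\delta$,
$$|q_k^i\cdot(z-z')|\le\delta\quad\text{and}\quad|f^i(z)-f^i(z')|\le\delta\qquad\text{for all }z,z'\in K. \tag{10}$$
Lemma 2, with $B=N\delta$ and $\eta=s/2$, gives weights $\mu$ such that
$$\sum_k\mu_k\sum_iq_k^i\cdot(z-z_k)\le Ns\delta\qquad\text{for all }z\in K.$$
No proposal was accepted, so (8) gives $\sum_iq_k^i\cdot(z_k-x)\le2Ns\delta$ for every $k$.

Fix $y\in\mathcal S$ and put $y'=(1-\delta)y+\delta c\in\mathcal S'$. Take $z=x+s(y'-x)$, add the last two bounds, and divide by $s$:
$$\sum_k\mu_k\sum_iq_k^i\cdot(y'-x)\le3N\delta .$$
Define $t_k^i=1+q_k^i\cdot(y'-z_k)$ and $\tau^i=\sum_k\mu_kt_k^i$. By (9) and (10),
$$\tau^i\ge0\qquad\text{and}\qquad\sum_i\tau^i\le(1+4\delta)N. \tag{11}$$

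We now return to the original utilities. Concavity gives $u^i(y')\ge(1-\delta)u^i(y)$. The choice of anchor gives $\tilde u^i(y')\ge e^{-\delta}u^i(y')$. By (10), $\tilde u^i(z_k)\le e^\delta u^i(x)$. Combining these with (9), and writing $M=e^{2\delta}/(1-\delta)$, we obtain
$$r_i:=\frac{u^i(y)}{u^i(x)}\le M\max\{1,t_k^i\}\qquad\text{for every }k.$$
If $r_i>M$, then $r_i\le Mt_k^i$ for every $k$, so $r_i\le M\tau^i$. By (11),
$$\sum_{i:\,r_i>M}r_i\le M(1+4\delta)N .$$
Finally, $\ln(M(1+4\delta))\le8\delta=2\varepsilon/3\le\ln(1+\varepsilon)$. Hence $x$ is $\varepsilon$-Nash fair. ∎

### A.3 Proof of Corollary 1

Fix $y$, and let $r\in\mathcal R_N$ be its ratio vector divided by $1+\varepsilon$. Suppose exactly $k$ coordinates of $r$ exceed $1$. If $k=0$, all claims are immediate. Otherwise these $k$ coordinates sum to at most $N$.

1. This forces $k<N$.
2. By the AM–GM inequality, $\prod_ir_i\le(N/k)^k\le\rho_N^N$.
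3. A blocking coalition would have $r_i>N/|\mathcal C|\ge1$ for all $i\in\mathcal C$. These coordinates would sum to more than $N$.
4. We have $\sum_ir_i\le N+(N-k)\le2N-1$. ∎

### A.4 Proof of Theorem 2

Let $\bar x=\mathbb E[X]$. For a permutation $\sigma$, put $I=\{i:r_{\sigma(i)}>1\}$. The average of $\sum_{i\in I}r_{\sigma(i)}\bar x_i$ over all permutations is
$$\frac1N\Big(\sum_{j:\,r_j>1}r_j\Big)\Big(\sum_i\bar x_i\Big)\le1 .$$
Fix $\sigma$ for which this sum is at most $1$. Choose $L$ so large that $e^{-L\eta/N}\le\eta$, and define
$$\begin{aligned}
u^i(x)&=x_i, & y_i&=(1-\eta)r_{\sigma(i)}\bar x_i+\eta/N &&\text{for }i\in I,\\
u^i(x)&=1-e^{-Lx_i}, & y_i&=\eta/N &&\text{for }i\notin I.
\end{aligned}$$
Then $y\in\mathcal S$, and all utilities are positive at $y$. For $i\in I$, the claim holds because $\mathbb E[u^i(X)]=\bar x_i$. For $i\notin I$, it holds because $u^i(y)\ge1-\eta$, while $r_{\sigma(i)}\le1$ and $u^i\le1$. ∎

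For the Kalai–Smorodinsky objective, choose an agent $j$ with $\bar x_j\le1/N$ and use the utilities above with $I=\{j\}$. This agent expects at most $1/N$ of its ideal utility. The state with $y_j=1-\eta$ and all other coordinates $\eta/N$ gives every agent at least $1-\eta$ of its ideal utility.

### A.5 Proof of Theorem 3

**1. A bound for each agent.** Fix $y\in\mathcal S$. Put $t_k^i=1+p^i(z_k)\cdot(y-z_k)\ge0$ and $\tau^i=\sum_k\mu_kt_k^i$. Lemma 2 with $B=N$ gives $\sum_i\tau^i\le(1+\varepsilon)N$. By concavity and Lemma 1(b),
$$u^i(\bar x)\ge\sum_k\mu_ku^i(z_k)\ge u^i(y)\sum_k\frac{\mu_k}{\max\{1,t_k^i\}} .$$
For $\beta\ge2$ and $t\ge0$ we have
$$\frac1{\max\{1,t\}}\ge\frac2\beta-\frac t{\beta^2}.$$
For $t\ge1$ this is the tangent bound for $1/t$ at $\beta$, and for $t<1$ the right side is at most $1$. Taking $\beta=\max\{2,\tau^i\}$ gives
$$\frac{u^i(y)}{u^i(\bar x)}\le\psi(\tau^i),\qquad\text{where}\quad\psi(\tau)=\begin{cases}4/(4-\tau),&0\le\tau\le2,\\ \tau,&\tau\ge2.\end{cases}$$

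**2. Maximizing the product.** Since $\psi(\tau)/\tau$ is nonincreasing, $\psi((1+\varepsilon)\tau)\le(1+\varepsilon)\psi(\tau)$. As $\psi$ is increasing, it suffices to show that $\prod_i\psi(\tau^i)\le\rho_N^N$ whenever $\tau\ge0$ and $\sum_i\tau^i=N$.

Choose a maximizer of the product with the fewest coordinates in $(0,2)$. The function $\ln\psi$ is strictly convex on $[0,2]$, so there is at most one such coordinate. Suppose there is one, with value $t$. Since $N\ge2$, another coordinate has a value $t'\ge2$. The function $\ln\psi$ is continuously differentiable on $(0,\infty)$, so optimality gives $1/(4-t)=1/t'$. Then $t+t'=4$ and
$$\psi(t)\psi(t')=4=\psi(0)\psi(4).$$
Replacing $(t,t')$ by $(0,4)$ contradicts the choice of maximizer.

Every coordinate is therefore $0$ or at least $2$. If $k$ of them are nonzero, the product is at most $(N/k)^k\le\rho_N^N$. This proves item 1.

**3. The round lower bound.** We use the classical resisting oracle of [24]. Let $\mathcal S=[-1,1]^n$, and give every agent the utility $u(x)=1+\min_jb_jx_j$, for signs $b_j\in\{\pm1\}$ chosen adaptively. Its maximum is $2$.

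At a query $x$, choose an index $j$ with the largest $|x_j|$ among those whose sign is still unset, and set $b_j$ so that $b_jx_j=-|x_j|$. Answer $b_le_l$, where $l$ minimizes $b_lx_l$ among the indices already set. This is a supergradient at $x$ however the remaining signs are chosen.

After fewer than $n$ rounds, some sign $b_j$ is still unset. Choose it so that $b_jx_j\le0$ at the mediator's output $x$. Then $\mathrm{NW}(x)\le1$, while the optimum is $2$. ∎
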